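# Momentum and Discounting Are Both Necessary: Adam Needs $1-\beta=\Theta(\epsilon^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The online learning view of Adam suggests that two of its components are essential: momentum and discounting. The evidence for this comes from regret lower bounds on prescribed loss sequences, which need not arise when a function is actually minimized. We prove that both components are necessary for optimization itself. On smooth stochastic problems, suitably discounted momentum finds a Goldstein $(\delta,\epsilon)$-stationary point in $O(\epsilon^{-3})$ steps for fixed $\delta$. We show that this rate forces the momentum parameter to satisfy $1-\beta=\Theta(\epsilon^2)$. A method that averages gradients over fewer than $c\epsilon^{-2}$ steps needs $\Omega(\epsilon^{-4})$ iterations, so it is no faster than SGD. Averaging for too long loses the speedup again. Without discounting, $\tilde\Omega(\epsilon^{-4})$ iterations are needed, and $\tilde\Omega(\epsilon^{-6})$ to find a small gradient. Both lower bounds use bounded i.i.d. additive noise and hold simultaneously for all learning rate sequences, even those chosen with knowledge of the function and of the future noise.

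## 1 Introduction

Consider minimizing a loss $F:\mathbb R^d\to\mathbb R$ by an iteration
$$\mathbf w_{t+1}=\mathbf w_t+\boldsymbol\Delta_t,\qquad \mathbf w_1=\mathbf 0,$$
that observes a stochastic gradient $\mathbf g_t$ at each $\mathbf w_t$. The Adam optimizer (Kingma and Ba, 2015) uses the update
$$\boldsymbol\Delta_t[i]=-\alpha_t\frac{\mathbf m_t[i]}{\nu+\sqrt{V_t[i]}},\qquad \mathbf m_t=\sum_{s=1}^t\beta^{t-s}\mathbf g_s. \tag{Adam}$$
Here $\alpha_t\ge0$ is the learning rate, $\nu$ is the stabilizer, and $V_t[i]$ averages the past squared gradients. The choice $\beta=0$ removes **momentum**, and the choice $\beta=1$ removes **discounting**.

Building on Cutkosky et al. (2023), Ahn et al. (2024) identified Adam with a discounted Follow-the-Regularized-Leader (FTRL) algorithm that learns the updates. They exhibited a loss sequence on which removing either component causes linear dynamic regret. As they point out, this is not yet a lower bound for optimization: gradients must come from one function, and they react to the optimizer's moves. Later analyses give sufficient conditions for Adam and its variants to converge (Ahn and Cutkosky, 2024; Xie et al., 2026; Liu, 2026). They leave open whether a good learning rate schedule could replace either component.

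We show that it cannot.

### 1.1 Our Approach and Main Results

We work with smooth losses, on which SGD does converge, and ask which values of $\beta$ allow a faster rate. The table gives the number of steps needed to find a $(\delta,\epsilon)$-stationary point. We write $k=1/(1-\beta)$ and treat $\delta$ and the problem parameters as constants.

| Memory $k$ | Lower bound for all learning rates | Upper bound |
|---|---|---|
| $k\le c\epsilon^{-2}$ | $\Omega(\epsilon^{-4})$ | $O(\epsilon^{-4})$ by SGD |
| $k=C\epsilon^{-2}$ | $\Omega(\epsilon^{-3})$ | $O(\epsilon^{-3})$ |
| $C\epsilon^{-2}<k<\infty$ | $\Omega(\min\{\sqrt k\,\epsilon^{-2},\ \epsilon^{-4}/\log\frac1\epsilon\})$ | $O(k\epsilon^{-1})$ |
| $k=\infty$ | $\Omega(\epsilon^{-4}/\log\frac1\epsilon)$ | |

The upper bounds follow from known ideas. Our contribution is the pair of lower bounds.

- (Section 3) **Momentum is necessary.** We build a loss from two interlaced staircases. Noise pushes coordinates onto flat steps, and an optimizer with short memory cannot bring them back.
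- (Section 4) **Discounting is necessary.** In a rotationally symmetric valley, the learning rate has no direct effect on the optimizer's angular momentum. Noise increases it, and only discounting removes it.

## 2 Adam as a Weighted Memory of Gradients

### 2.1 Problems and Stationarity

A problem in the class $\mathcal P(\Gamma,L,G,\sigma)$ consists of a function and an oracle, in any finite dimension. The function $F$ is $G$-Lipschitz, has an $L$-Lipschitz gradient, and satisfies $F(\mathbf 0)-\inf F\le\Gamma$. The oracle returns $\mathbf g_t=\nabla F(\mathbf w_t)+\boldsymbol\xi_t$. Given the past, $\boldsymbol\xi_t$ has mean zero and $\mathbb E\|\boldsymbol\xi_t\|^2\le\sigma^2$. All norms are Euclidean, and $c,C$ denote positive absolute constants.

Following Zhang et al. (2020), we call $\mathbf w$ **$(\delta,\epsilon)$-stationary** if
$$\|\nabla F(\mathbf w)\|_\delta:=\operatorname{dist}\big(\mathbf 0,\ \operatorname{conv}\{\nabla F(\mathbf w'):\|\mathbf w'-\mathbf w\|\le\delta\}\big)\le\epsilon .$$
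For $\delta=0$ this means $\|\nabla F(\mathbf w)\|\le\epsilon$. We state lower bounds for the iterates. Applied with radius $2\delta$, they also cover any output within distance $\delta$ of an iterate, such as the local averages of Cutkosky et al. (2023).

The lower bounds assume $G^2\ge L\Gamma$. For smaller $G$, apply them with $G^2/L$ in place of $\Gamma$.

### 2.2 Optimizers and Their Memory

We consider the generalization
$$\boldsymbol\Delta_t[i]=-\frac{\sum_{s\le t}a_{t,s}\,\mathbf g_s[i]}{\nu+\sqrt{V_t[i]}},\qquad a_{t,s}\ge0,\qquad 0\le V_t[i]\le\sum_{s\le t}\mathbf g_s[i]^2. \tag{2.1}$$
From now on, (Adam) means the case $a_{t,s}=\alpha_t\beta^{t-s}$ with any such $V_t$. It includes bias correction, RMSProp, AdaGrad and AMSGrad. Taking $V_t=0$ gives SGD with momentum. Since $\alpha_t$ is arbitrary, this also covers normalized momentum, random scaling of the step, and the norm-based discounted FTRL of Ahn and Cutkosky (2024).

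**Definition 2.1 (Memory).** A trajectory of (2.1) has memory at most $k\ge1$ if, for every $t$,
$$\sum_{s\le t}(t-s+1)\,a_{t,s}\le k\sum_{s\le t}a_{t,s}.$$

Thus (Adam) has memory at most $1/(1-\beta)$. Any nonnegative combination of the last $k$ gradients has memory at most $k$.

A positive stabilizer lets us reduce to nearly scalar learning rates.

**Lemma 2.2 (Spreading).** *Fix $\nu,\theta>0$, a horizon $T$, and a problem with $\|\boldsymbol\xi_t\|\le\sigma$. There is a higher-dimensional problem in the same class on which the first $T$ steps of (2.1) project to a trajectory of the original problem of the form*
$$\boldsymbol\Delta_t[i]=-p_t[i]\sum_{s\le t}\frac{a_{t,s}}{\nu}\,\mathbf g_s[i],\qquad p_t[i]\in[1-\theta,1]. \tag{2.2}$$
*The projection preserves the loss and $\|\nabla F\|_\delta$.*

*Proof.* Let $Q$ be the isometry that repeats each coordinate $q$ times and divides by $\sqrt q$. Use the function $F\circ Q^\top$, the noise $Q\boldsymbol\xi_t$, and the projection $Q^\top$. Every gradient entry is at most $(G+\sigma)/\sqrt q$ in magnitude, so $\sqrt{V_t}\le\theta\nu$ for large $q$. The factor $p_t[i]$ is the average of $\nu/(\nu+\sqrt{V_t})$ over the copies of $i$. The last claim holds because $Q^\top$ maps balls onto balls of the same radius. ∎

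### 2.3 The Right Discounting Factor Suffices

SGD finds a $(0,\epsilon)$-stationary point in $O(\Gamma L\sigma^2/\epsilon^4)$ steps when $\epsilon\le\sigma$ (Ghadimi and Lan, 2013). For fixed $\delta>0$, momentum has a better guarantee. The following is a variant of results of Cutkosky et al. (2023) and Zhang and Cutkosky (2024). We prove it in Appendix C so that the upper and lower bounds concern the same family.

**Proposition 2.3.** *Let $S^2=G^2+\sigma^2$, $\epsilon\le S$, $\delta>0$, and $CS^2/\epsilon^2\le k=1/(1-\beta)<\infty$. Let*
$$T\ge Ck\Big(1+\frac{\Gamma}{\delta\epsilon}\Big),\qquad \boldsymbol\Delta_t=-\frac{\Gamma}{S^2T}\,\omega_t\,\mathbf m_t,$$
*where the $\omega_t$ are i.i.d. $\mathrm{Exp}(1)$. On every problem in $\mathcal P(\Gamma,L,G,\sigma)$, one of the first $T$ iterates is $(\delta,\epsilon)$-stationary with probability at least $0.9$.*

### 2.4 Comparison with Previous Approaches

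The closest lower bound is Theorem 2 of Drori and Shamir (2020). It shows that SGD needs $\Omega(\epsilon^{-4})$ steps to find a small gradient, when its step sizes are deterministic functions of norms and inner products. Their noise sends a fresh coordinate onto a plateau placed at the known step length. We borrow this idea, which also applies to $(\delta,\epsilon)$-stationarity for such step sizes. Our setting has two further difficulties: the step length is chosen after the function, and momentum keeps a coordinate moving after it lands.

Other work addresses different questions.

- The lower bounds of Arjevani et al. (2023), Cutkosky et al. (2023) and Kornowski (2026) hold for broad classes of algorithms. The latter two show that $\delta^{-1}\epsilon^{-3}$ is optimal for Lipschitz losses. Such bounds do not distinguish between values of $\beta$.
- Nguyen (2025) studies the choice of Adam's two discounting factors through regret.
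- Jin et al. (2026) compare Adam with SGD through the effect of its denominator on tail bounds.

To our knowledge, no earlier result bounds the admissible $\beta$ from both sides under arbitrary learning rates.

## 3 Short Memory Is No Better than SGD

**Theorem 3.1 (Momentum is necessary).** *There is an absolute constant $c>0$ with the following property. Suppose $G^2\ge L\Gamma$, $\epsilon\le c\min\{\sigma,\sqrt{L\Gamma}\}$ and $\delta\le\frac14\sqrt{\Gamma/L}$. Let*
$$T=\Big\lfloor c\,\frac{\Gamma L\sigma^2}{\epsilon^4}\Big\rfloor .$$
*For every $\nu>0$, there is a problem in $\mathcal P(\Gamma,L,G,\sigma)$ with i.i.d. noise of norm $\sigma$ on which the following holds with probability at least $0.99$. Every trajectory of (2.1) with memory at most $c\sigma^2/\epsilon^2$ satisfies*
$$F(\mathbf w_t)\ge F(\mathbf 0)-\Gamma/4\quad\text{and}\quad\|\nabla F(\mathbf w_t)\|_\delta\ge2\epsilon\qquad\text{for all }t\le T.$$

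*Moreover, one problem works for all $\nu\ge0$ if we restrict to (Adam) with $1/(1-\beta)\le c\sigma^2/\epsilon^2$ and $V_t[i]\propto\sum_{s\le t}\beta_2^{t-s}\mathbf g_s[i]^2$, where $\beta\le\beta_2\le1$ and $\beta_2>0$.*

We use the convention $0/0=0$. The last statement covers AdaGrad, RMSProp and the usual settings of Adam, even without a stabilizer.

The bound matches the guarantee of SGD in all four of $\Gamma,L,\sigma,\epsilon$. Hence memory improves the worst case by at most a constant factor until it reaches order $\sigma^2/\epsilon^2$. When $G=O(\sigma)$, a further constant-factor increase in memory gives a speedup of order $L\delta/\epsilon$, by Proposition 2.3.

The separation also appears in the loss. In our construction, every $(\delta,\epsilon)$-stationary point has loss below $F(\mathbf 0)-\Gamma/4$. Suitable momentum reaches that level in $O(\epsilon^{-3})$ steps, while short memory needs $\Omega(\epsilon^{-4})$.

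### 3.1 Proof Sketch of Theorem 3.1

One coordinate carries a slope of $2\epsilon$. The others carry staircases whose flat parts grow geometrically.

1. Each noise sample pushes pairs of fresh coordinates. The two staircases in a pair are out of phase, so one coordinate lands well inside a flat part whatever the step length.
2. On its way there, this coordinate feels restoring gradients that are smaller than the push by a factor of order $\epsilon^2/\sigma^2$. With short memory, the landing usually comes before they can add up.
3. The height gained on the staircases cancels the progress along the slope, up to $O(\epsilon^4/(L\sigma^2))$ per step.

The full proof is in Appendix A.

## 4 Long Memory Needs Discounting

**Theorem 4.1 (Discounting is necessary).** *There is an absolute constant $c>0$ with the following property. For $\delta\ge0$, define*
$$\bar\delta=\max\{\delta,\epsilon/L\},\qquad K=\frac{\Gamma}{\bar\delta\epsilon},\qquad B=\frac{\sigma^2}{\epsilon^2}.$$
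*Suppose $G^2\ge L\Gamma$, $\epsilon\le c\sigma$, $K\ge c^{-1}\log B$, and $k=1/(1-\beta)\in[B,\infty]$. Let*
$$T=\Big\lfloor c\,\min\Big\{K\sqrt{Bk},\ \frac{K^2B}{\log(KB)}\Big\}\Big\rfloor .$$
*For every $\nu>0$, there is a problem in $\mathcal P(\Gamma,L,G,\sigma)$ with i.i.d. noise of norm $\sigma$ on which the following holds with probability at least $0.99$. Every trajectory of (Adam) satisfies $\|\nabla F(\mathbf w_t)\|_\delta\ge2\epsilon$ for all $t\le T$.*

At $k=B$ this is the familiar rate $KB=\Gamma\sigma^2/(\bar\delta\epsilon^3)$. Longer memory multiplies it by $\sqrt{k/B}$, until the second term takes over.

The theorem also applies to the classical criterion $\|\nabla F\|\le\epsilon$. Taking $\delta=0$ and $\beta=1$ gives
$$T=\tilde\Omega\big(\Gamma^2L^2\sigma^2/\epsilon^6\big).$$
Thus undiscounted FTRL with scalar learning rates is polynomially slower than SGD as an optimizer, however those rates are tuned.

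Together, the two theorems determine the scale of the discounting factor.

**Corollary 4.2.** *Fix $\Gamma,L,G,\sigma>0$ with $G^2\ge L\Gamma$, and fix $0<\delta\le\frac14\sqrt{\Gamma/L}$. Consider (Adam) with parameters $\beta(\epsilon)\in[0,1]$ and $\nu(\epsilon)>0$, and with any learning rate rule. Suppose that on every problem in the class, it reaches a $(\delta,\epsilon)$-stationary point in $O(\epsilon^{-3})$ steps with probability at least $1/2$. Then*
$$1-\beta(\epsilon)=\Theta(\epsilon^2)\qquad\text{as }\epsilon\to0.$$
*Conversely, a member of this family with $1-\beta=\Theta(\epsilon^2)$ attains that rate.*

*Proof.* For small $\epsilon$, Theorem 3.1 forces $k>c\sigma^2/\epsilon^2$. If $k\ge B$, Theorem 4.1 forces $\sqrt k\,\epsilon^{-2}=O(\epsilon^{-3})$, that is, $k=O(\epsilon^{-2})$. The converse is Proposition 2.3. ∎

### 4.1 Proof Sketch of Theorem 4.1

The loss contains a chain of about $K$ coordinates that are revealed one at a time, as in Carmon et al. (2020). A new coordinate is revealed only when a separate, noisy block $\mathbf y$ is near the origin. The loss depends on this block only through $\|\mathbf y\|$. Let $\boldsymbol\mu$ be the momentum in the block.

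1. A step along $\boldsymbol\mu$ preserves the angular momentum $\mathbf y\wedge\boldsymbol\mu$, whatever its length. Adding a radial gradient to $\boldsymbol\mu$ also preserves it. This is Newton's argument for Kepler's area law (see Hairer et al., 2006).
2. Fresh noise increases the angular momentum. Balancing this against discounting shows that $\|\boldsymbol\mu\|$ is typically at least of order $\sigma\sqrt{\min\{k,T/\log T\}}$.
3. Advancing the chain while ending near $\mathbf y=\mathbf 0$ takes a time of order $\|\boldsymbol\mu\|/\epsilon$ per coordinate.

The full proof is in Appendix B.

## 5 Conclusion and Discussion

We have shown that both components singled out by the FTRL view of Adam are needed in smooth stochastic optimization. No learning rate rule can replace either one. Several questions remain open.

- **The exact cost of excess memory.** For $k\gg\epsilon^{-2}$, our lower bound grows like $\sqrt k$ and the upper bound grows like $k$. We do not know which is tight.
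- **The role of the denominator.** Proposition 2.3 takes $V_t=0$, so our separation is due to the numerator alone. Theorem 4.1 does not cover coordinate-wise scaling with $\nu=0$, or with a stabilizer that shrinks with the dimension.
- **Signed weights and low dimension.** Our proofs use nonnegative weights and a dimension that grows with $T$ and $1/\nu$.

## A Proof of Theorem 3.1

We take $c=2^{-32}$, without trying to optimize constants.

### A.1 The Hard Problem

**Step 1: Two staircases.** Let $I_n=[8^n,2\cdot8^n]$ for $n\ge0$. For $p\in\{0,1\}$, define an even function $\phi_p$ with $\phi_p(0)=0$ as follows. On $[0,\infty)$, its derivative is the symmetric tent of height $1$ on each $I_n$ with $n\equiv p\pmod 2$, and is zero elsewhere.

**Lemma A.1.** *The functions $\phi_0,\phi_1$ have the following properties.*

1. *$\phi_p\ge0$, $|\phi_p'|\le1$, $\phi_p'(0)=0$, and $\phi_p'$ is $2$-Lipschitz.*
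2. *$\phi_p(u)\ge(|u|-16)/256$.*
3. *For every $Y\ge0$, one of $\phi_0',\phi_1'$ vanishes on $\{u:Y/2\le|u|\le2Y\}$.*

*Proof.* Part 1 is immediate. For part 2, assume $|u|\ge16$ and take the largest $n\equiv p$ with $2\cdot8^n\le|u|$. Then $|u|<128\cdot8^n$ and $\phi_p(u)\ge8^n/2$.

For part 3, suppose $[Y/2,2Y]$ meets the interiors of $I_n$ and $I_{n'}$ with $n<n'$. Then $Y<4\cdot8^n$ and $Y>4\cdot 8^n$, which is impossible. So it meets the interior of at most one $I_n$. ∎

**Step 2: The function.** Choose an even integer $M\ge\max\{8\log(100T),\ \sigma^2/\epsilon^2\}$, and set
$$\kappa=\frac{\sigma}{\sqrt{2M}},\qquad\lambda=2^{14}\frac{\epsilon^2}{\sigma^2}\kappa,\qquad\rho=\frac{4\lambda}{L}.$$
Then
$$\kappa\le\epsilon,\qquad M\lambda\kappa=2^{13}\epsilon^2,\qquad M\lambda^2=2^{27}\epsilon^4/\sigma^2. \tag{A.1}$$
The coordinates are $x$ and $y_{l,j,p}$, indexed by a bank $l\in[M]$, a slot $j\in[4T]$ and a phase $p\in\{0,1\}$. Define
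$$f=2\epsilon x+\lambda\rho\sum_{l,j,p}\phi_p(y_{l,j,p}/\rho).$$
Its gradient is $L/2$-Lipschitz, and
$$\|\nabla f\|^2\le4\epsilon^2+8TM\lambda^2\le(4c^2+2^{30}c)L\Gamma\le L\Gamma/2 .$$

Let $\Psi(0)=0$ and $\Psi'(u)=\min\{1,\max\{0,u/\Gamma+3/2\}\}$, and put $F=\Psi\circ f$. Then $F(\mathbf 0)=0$, $F\ge-\Gamma$, and $F$ is $G$-Lipschitz. The Lipschitz constant of $\nabla F$ is at most $L/2+(L\Gamma/2)/\Gamma=L$.

We have $F=f$ wherever $f\ge-\Gamma/2$. If $f(\mathbf w)\ge-\Gamma/4$, then $f\ge-\Gamma/2$ on the $\delta$-ball around $\mathbf w$, so $\partial_xF=2\epsilon$ on that ball. It therefore suffices to prove
$$f(\mathbf w_t)\ge-\Gamma/4\qquad\text{for all }t\le T. \tag{A.2}$$

**Step 3: The noise.** At each time, draw a uniform sign and an independent uniform slot in each bank. The noise equals that sign times $\kappa$ on both phases of every drawn slot, and is zero elsewhere. It has mean zero and norm $\sigma$.

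Call a slot drawn at time $s$ *private* if it is drawn at no other time up to $T$. In each bank this fails with probability at most $1/4$, independently across banks. By Hoeffding's inequality and a union bound, every $s\le T$ has at least $M/2$ private slots with probability at least $1-Te^{-M/8}\ge0.99$. We work on this event. The remaining argument is deterministic.

### A.2 Analysis of the Trajectory

We prove (A.2) by induction. It holds for $t=1$. Suppose it holds up to time $\tau<T$, so that $\nabla F(\mathbf w_t)=\nabla f(\mathbf w_t)$ for $t\le\tau$.

**Step 1: Reference weights.** Write $\boldsymbol\Delta_t[i]=-\sum_{s\le t}A_{t,s}[i]\,\mathbf g_s[i]$ with $A_{t,s}[i]\ge0$. We will find an integer $1\le h\le2^{-24}\sigma^2/\epsilon^2$ and weights $b_{t,s}\ge0$ with the following properties for all $t\le\tau$.

- **(W1)** $\sum_{s\le t-h}b_{t,s}\le\frac1{32}\sum_{s\le t}b_{t,s}$.
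- **(W2)** $A_{t,s}[x]\le b_{t,s}$.
- **(W3)** Suppose that, up to time $t$, coordinate $i$ has $|\mathbf g_s[i]|=\kappa$, has $|\mathbf g_r[i]|\le\lambda$ for $s<r<s+h$, and has zero gradient at all other times. Then
$$\tfrac{31}{32}b_{t,s}\le A_{t,s}[i]\le b_{t,s},\qquad A_{t,r}[i]\le32\,b_{t,r}\quad(s<r<s+h,\ r\le t).$$

For the first statement of the theorem, apply Lemma 2.2 with $\theta=1/32$. Take $b_{t,s}=a_{t,s}/\nu$ and $h=\lceil32c\sigma^2/\epsilon^2\rceil$. Then (W1) is Markov's inequality, and (W2) and (W3) follow from (2.2).

For the second statement, absorb the normalization of $V_t$ into the learning rate and the stabilizer. The denominator becomes $\nu_t+(\sum_r\beta_2^{t-r}\mathbf g_r[i]^2)^{1/2}$ with $\nu_t\ge0$. Set
$$d_{t,s}=\nu_t+\kappa\beta_2^{(t-s)/2},\qquad b_{t,s}=\alpha_t\beta^{t-s}/d_{t,s}.$$
Let $h$ be the least positive integer with $\beta^{h/2}\le1/32$. Then $h\le8/(1-\beta)$, which is within the required range.

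Property (W1) follows from $b_{t,s-1}\le(\beta/\sqrt{\beta_2})\,b_{t,s}\le\sqrt\beta\,b_{t,s}$. Property (W2) holds because the denominator on $x$ is at least $\nu_t+2\epsilon\ge d_{t,s}$.

For (W3), minimality of $h$ gives $\beta_2^{(r-s)/2}>1/32$ whenever $s<r<s+h$. Hence $d_{t,r}\le32d_{t,s}$. Also, the denominator on $i$ lies between $d_{t,s}$ and
$$\nu_t+\beta_2^{(t-s)/2}(\kappa+32h\lambda)\le\tfrac{33}{32}d_{t,s}.$$
These two facts give (W3).

**Step 2: Most of the weight is good.** Let $c_s=\sum_{t=s}^\tau b_{t,s}$, with $c_s=0$ for $s>\tau$, and let $X=\sum_sc_s$. Call a time $s\le\tau$ *good* if
$$\sum_{t=s+h}^{\tau}b_{t,s}\le\frac{c_s}8\qquad\text{and}\qquad32\lambda\sum_{s<r<s+h}c_r\le\frac{\kappa c_s}8. \tag{A.3}$$
By (W1), the times violating the first condition have total weight $\sum c_s\le8X/32$. Those violating the second have total weight at most $256h(\lambda/\kappa)X\le X/4$. Therefore
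$$\sum_{s\text{ good}}c_s\ge X/2. \tag{A.4}$$

**Step 3: Good samples stay on a flat part.** Fix a good time $s$ and one of its private slots. By Lemma A.1, this slot contains a coordinate $i$ whose partial derivative vanishes whenever
$$\kappa c_s/2\le|\mathbf w[i]|\le2\kappa c_s. \tag{A.5}$$
We claim that $\mathbf w_t$ satisfies (A.5) for $s+h\le t\le\tau$ and for $t=\tau+1$.

Before time $s$, coordinate $i$ has zero gradient and stays at zero. Thus $|\mathbf g_s[i]|=\kappa$. Since the slot is private, $|\mathbf g_r[i]|\le\lambda$ for $r>s$.

Take $t$ in the claimed range, and assume the claim for all smaller times in that range. Then $\mathbf g_r[i]=0$ for $s+h\le r<t$, so (W3) applies to each of the steps $s,\dots,t-1$.

By (W3) and (A.3), the contribution of $\mathbf g_s$ to $\mathbf w_t[i]$ has magnitude between $\frac{31}{32}\cdot\frac78\kappa c_s$ and $\kappa c_s$. All other gradients together contribute at most $32\lambda\sum_{s<r<s+h}c_r\le\kappa c_s/8$. This gives (A.5) and proves the claim.

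**Step 4: The loss.** By (W2), the linear term of $f(\mathbf w_{\tau+1})$ is at least $-4\epsilon^2X$. Each good $s$ supplies $M/2$ coordinates satisfying (A.5), and these coordinates are distinct for different $s$. All other staircase terms are nonnegative. Lemma A.1, (A.4) and (A.1) now give
$$
\begin{aligned}
f(\mathbf w_{\tau+1})&\ge-4\epsilon^2X+\sum_{s\text{ good}}\frac M2\cdot\frac{\lambda(\kappa c_s/2-16\rho)}{256}\\
&\ge-4\epsilon^2X+\frac{M\lambda\kappa}{2048}X-\frac{M\lambda\rho T}{32}
=-2^{24}\frac{T\epsilon^4}{L\sigma^2}\ge-\frac\Gamma4 .
\end{aligned}
$$
This completes the induction. ∎

## B Proof of Theorem 4.1

### B.1 The Hard Problem

Let $\psi(u)=\sin^2(\pi u/2)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $0\le\psi'\le\pi/2$, $(\psi')^2\le\pi^2\psi$, and $\psi'$ is Lipschitz. Put
$$a(u)=\psi(u-1),\qquad b(u)=\psi\big((1-u)/2\big).$$
Let $N=100T^2$. For $\mathbf z\in\mathbb R^n$ and $\mathbf y\in\mathbb R^{\{0,\dots,N\}}$, with the convention $z_0=2$, define
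$$D(\mathbf z)=\sum_{j=1}^na(z_{j-1})\,b(z_j),$$
$$f(\mathbf z,\mathbf y)=-12\sum_{j=1}^n\psi(z_j/3)+\psi(2-\|\mathbf y\|)\big(1-e^{-D(\mathbf z)}\big)+4\sqrt{1+\|\mathbf y\|^2}.$$
The starting point is $(\mathbf 0,\mathbf e_0)$.

**Lemma B.1.** *The function $f$ has the following properties.*

1. *Its initial gap is at most $15n$, and $\nabla f$ is $L_0$-Lipschitz for an absolute constant $L_0$.*
2. *$-8\le\partial_{z_j}f\le0$. The vector $\nabla_{\mathbf y}f$ is a multiple of $\mathbf y$ and has norm at most $6$.*
3. *If $z_j=0$ and $\partial_{z_j}f\ne0$, then $z_{j-1}>1$ and $\|\mathbf y\|<2$.*
4. *If $\mathbf z\ge0$, $D(\mathbf z)\le1$ and $z_n<2$, then $\|\nabla f\|\ge1/5$.*

*Proof.* The gap bound is immediate. The Hessian of $D$ is tridiagonal with bounded entries, and $(\psi')^2\le\pi^2\psi$ gives $\|\nabla D\|^2\le CD$. Hence $e^{-D}$ has a bounded, Lipschitz gradient, with constants independent of $n$. The same holds for $\psi(2-\|\mathbf y\|)$, which is constant near the origin. The first and last terms of $f$ also have Lipschitz gradients with absolute constants. This proves part 1.

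Next,
$$\partial_{z_j}f=-4\psi'(z_j/3)+\psi(2-\|\mathbf y\|)\,e^{-D}\big[a'(z_j)b(z_{j+1})+a(z_{j-1})b'(z_j)\big],$$
where the term involving $z_{n+1}$ is omitted. Only the term containing $a'(z_j)$ can be positive. It is at most $\pi/2$ and vanishes unless $z_j\in(1,2)$. On the other hand, $4\psi'(z_j/3)\ge\pi$ for $z_j\in[1/2,2]$. This proves the bounds on $\partial_{z_j}f$, and part 3 can be read from the same formula. Since $f$ is radial in $\mathbf y$, with radial derivative at most $4+\pi/2$ in magnitude, part 2 follows.

For part 4, take the first $j$ with $z_j<2$, so that $a(z_{j-1})=1$. There are three cases.

- If $z_j\ge1/2$, then $\partial_{z_j}f\le-\pi/2$.
- If $z_j<1/2$ and $\|\mathbf y\|\le1$, then $\partial_{z_j}f\le e^{-1}b'(z_j)\le-\pi/(4\sqrt2\,e)<-1/5$.
- If $\|\mathbf y\|>1$, the radial derivative is at least $2\sqrt2-\pi/2>1$. ∎

Now set $\ell=15L_0\bar\delta$ and $n=\lfloor K/C_1\rfloor$ for a large absolute constant $C_1$. Define
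$$F(\mathbf w)=15\epsilon\ell\,f\big(\mathbf w/\ell+(\mathbf 0,\mathbf e_0)\big).$$
Its gradient has Lipschitz constant at most $\epsilon/\bar\delta\le L$, and its gap is at most $225\epsilon\ell n\le\Gamma$. Since $K\le L\Gamma/\epsilon^2$, its Lipschitz constant is at most $210\epsilon\sqrt n\le G$. Wherever $\|\nabla f\|\ge1/5$, smoothness gives $\|\nabla F\|_\delta\ge3\epsilon-\epsilon=2\epsilon$.

We work in the units of $f$, where the noise level is $\varsigma=\sigma/(15\epsilon)$. For small $c$ we have $\varsigma\ge6$, $n\ge4$ and $k\ge2$.

The noise acts only on $\mathbf y$. It is $\boldsymbol\xi_t=\pm\varsigma\,\mathbf e_{J_t}$, with a uniform sign and a uniform $J_t\in[N]$. With probability at least $0.99$, the indices $J_1,\dots,J_T$ are distinct. We work on this event.

### B.2 Analysis of the Trajectory

By Lemma 2.2 with $\theta=1/(24T^2)$, it suffices to treat updates
$$\boldsymbol\Delta_t[i]=-\eta_t\,p_t[i]\,\mathbf m_t[i],\qquad\eta_t\ge0,\quad p_t[i]\in[1-\theta,1].$$
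Let $\boldsymbol\mu_t$ be the $\mathbf y$-block of $\mathbf m_t$, with $\boldsymbol\mu_0=\mathbf 0$. Then
$$\mathbf y_{t+1}=\mathbf y_t-\eta_t(\boldsymbol\mu_t+\mathbf r_t),\qquad\|\mathbf r_t\|\le\theta\|\boldsymbol\mu_t\|. \tag{B.1}$$
Suppose, for a contradiction, that $\|\nabla f\|<1/5$ at one of the first $T$ iterates.

**Step 1: The chain is traversed in order.** By Lemma B.1(2), every $z_j$ is nondecreasing in time. By part 3, $z_j>0$ then implies $z_{j-1}>1$. So at most one term of $D$ is nonzero, and $D\le1$ along the trajectory. Part 4 now shows that $z_n$ reaches $2$ by time $T$.

Let $t_j$ be the first time at which $\partial_{z_j}f\ne0$. It follows that $1=t_1<\dots<t_n\le T$. At time $t_j$ we have
$$z_j=0,\qquad z_{j-1}>1,\qquad\|\mathbf y\|<2. \tag{B.2}$$

**Step 2: The momentum is rarely small.** We show that
$$\sum_{t<t_n}\frac{\varsigma^2}{\|\boldsymbol\mu_t\|^2}\le\frac{8T}k+4\log(4T)+4. \tag{B.3}$$

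Because $\nabla_{\mathbf y}f$ is radial, both $\mathbf y_t$ and $\boldsymbol\mu_{t-1}$ are supported on $\{0,J_1,\dots,J_{t-1}\}$. Thus $\boldsymbol\xi_t$ is orthogonal to both. Together with Lemma B.1(2), this gives $\varsigma\le\|\boldsymbol\mu_t\|\le2T\varsigma$.

Use the exterior product, whose norm satisfies $\|\mathbf u\wedge\mathbf v\|^2=\|\mathbf u\|^2\|\mathbf v\|^2-\langle\mathbf u,\mathbf v\rangle^2$. Define
$$A_t=\|\mathbf y_t\wedge\boldsymbol\mu_t\|,\qquad\tilde A_t=\|\mathbf y_t\wedge\boldsymbol\mu_{t-1}\|.$$
The radial gradient contributes nothing to $\mathbf y_t\wedge\boldsymbol\mu_t$, and the noise contributes an orthogonal term. Hence
$$A_t^2=\beta^2\tilde A_t^2+\varsigma^2\|\mathbf y_t\|^2. \tag{B.4}$$
In particular, $A_1=\varsigma$ and $\|\mathbf y_t\|\le A_t/\varsigma$.

For $t\ge2$, (B.1) gives $\eta_{t-1}\|\boldsymbol\mu_{t-1}\|\le2(\|\mathbf y_t\|+\|\mathbf y_{t-1}\|)$. Taking the exterior product of (B.1) with the momentum then gives
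$$\tilde A_t\ge A_{t-1}-\theta\eta_{t-1}\|\boldsymbol\mu_{t-1}\|^2\ge A_{t-1}-4\theta T(A_t+A_{t-1}).$$
We deduce that
$$A_t^2\ge\beta^2\Big(1-\frac1{2T}\Big)^2\Big(1+\frac{\varsigma^2}{\|\boldsymbol\mu_{t-1}\|^2}\Big)A_{t-1}^2. \tag{B.5}$$
Indeed, this is immediate if $A_t>2A_{t-1}$. Otherwise $\tilde A_t\ge(1-\frac1{2T})A_{t-1}$, and (B.5) follows by substituting $\|\mathbf y_t\|\ge\tilde A_t/\|\boldsymbol\mu_{t-1}\|$ in (B.4).

Take logarithms in (B.5) and sum over $2\le t\le t_n$. By (B.2), $A_{t_n}\le4T\varsigma$. The inequalities $\log(1/\beta)\le2/k$ and $\log(1+u)\ge u/2$ for $u\in[0,1]$ then give (B.3).

**Step 3: A short stage forces small momentum.** For $j<n$, stage $j$ consists of the times $t_j\le t<t_{j+1}$. Let $\tau$ be its length, and suppose $\tau\le k$. Let $X$ be the sum of $\eta_t$ over the stage.

During the stage, the momentum of $z_j$ has magnitude at most $8\tau$. By (B.2), $z_j$ moves by more than $1$. Therefore $X\ge1/(8\tau)$.

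Put $R=\|\boldsymbol\mu_{t_j}\|$ and $E=6\tau+\varsigma\sqrt\tau$. Since the noise vectors are orthogonal, throughout the stage we have
$$\|\boldsymbol\mu_t-\beta^{t-t_j}\boldsymbol\mu_{t_j}\|\le E,\qquad\beta^{t-t_j}\ge1/4 .$$
The component of $\boldsymbol\mu_t+\mathbf r_t$ along $\boldsymbol\mu_{t_j}/R$ is thus at least
$$R/4-E-\theta(R+E)\ge R/5-2E.$$
By (B.2), the net displacement of $\mathbf y$ over the stage is at most $4$. Hence $X(R/5-2E)\le4$, which gives $R\le10E+160\tau$.

Consequently $\|\boldsymbol\mu_t\|^2\le C(\tau^2+\varsigma^2\tau)$ throughout the stage, and
$$\sum_{t_j\le t<t_{j+1}}\frac{\varsigma^2}{\|\boldsymbol\mu_t\|^2}\ge\frac1{C(1+\tau/\varsigma^2)}. \tag{B.6}$$

**Step 4: Counting stages.** At least $n/2$ of the $n-1$ stages have length at most $4T/n$. Since $k\ge B$, we have $T\le cKk$, so $4T/n\le k$ for small $c$. Sum (B.6) over these stages and compare with (B.3). Using $n=\Theta(K)$, $\varsigma^2=\Theta(B)$ and $T\le K^2B$, we obtain
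$$\min\Big\{K,\frac{K^2B}T\Big\}\le C\Big(\frac Tk+\log(KB)\Big), \tag{B.7}$$
where $C$ does not depend on $c$.

On the other hand, the definition of $T$ and the hypotheses give
$$\frac Tk\le\min\Big\{cK,\ c^2\frac{K^2B}T\Big\},\qquad\log(KB)\le\min\Big\{cK+\log K,\ c\frac{K^2B}T\Big\}.$$
Since $K\ge1/c$, these bounds contradict (B.7) when $c$ is small enough. ∎

## C Proof of Proposition 2.3

Let $\eta=\Gamma/(S^2T)$ and $\mathbf m_0=\mathbf 0$.

**Step 1: The momentum is bounded on average.** Integration by parts against the exponential density, as in Zhang and Cutkosky (2024), gives
$$\mathbb E[F(\mathbf w_t)-F(\mathbf w_{t+1})]=\eta\,\mathbb E\langle\mathbf g_{t+1},\mathbf m_t\rangle .$$
Sum the identity $\|\mathbf m_{t+1}\|^2=\beta^2\|\mathbf m_t\|^2+2\beta\langle\mathbf g_{t+1},\mathbf m_t\rangle+\|\mathbf g_{t+1}\|^2$ over $0\le t<T$. Since $1-\beta^2\ge1/k$, we get
$$\sum_{t\le T}\mathbb E\|\mathbf m_t\|^2\le k(2\Gamma/\eta+TS^2)=3kTS^2 .$$

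**Step 2: A random window certifies stationarity.** Take $C=400^2$ and $W=\lceil400S\sqrt k/\epsilon\rceil$. Then $(400S/\epsilon)^2\le W\le2k\le T/2$.

Draw $u$ uniformly from $\{0,\dots,T-W\}$, independently of the run. By Step 1, $\mathbb E\|\mathbf m_{u+j}\|\le\mu:=S\sqrt{6k}$ for $0\le j\le W$. Moreover,
$$\sum_{t=u+1}^{u+W}\mathbf g_t=\mathbf m_{u+W}-\mathbf m_u+\frac1k\sum_{t=u}^{u+W-1}\mathbf m_t .$$
The noise is a martingale difference sequence, so
$$\mathbb E\Big\|\frac1W\sum_{t=u+1}^{u+W}\nabla F(\mathbf w_t)\Big\|\le\frac{2\mu}W+\frac\mu k+\frac\sigma{\sqrt W}\le\frac\epsilon{20}.$$
The expected length of the path through these iterates is at most $\eta W\mu\le2000\,\Gamma k/(\epsilon T)\le\delta/20$.

By Markov's inequality, with probability at least $0.9$ the average gradient has norm at most $\epsilon$ and the path has length at most $\delta$. On this event, $\mathbf w_{u+1}$ is $(\delta,\epsilon)$-stationary. ∎
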